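# Comparison of Gaussian Energy Landscapes: Line Sections, Mean Number of Stationary Points and the Modulus of a Random Determinant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two stationary Gaussian potentials are placed in the same $N$-dimensional parabolic well. Suppose that on every straight line the second landscape has, on average, at least as many stationary points as the first. We prove that it then has, on average, at least as many stationary points of each index in the whole space. This holds for every $N$, without isotropy. It follows from a necessary and sufficient condition for one centred Gaussian matrix to dominate another in the mean modulus of the determinant, under all deterministic shifts. When the Hessian has a density, the proof also gives an exact formula for the mean total count that contains no modulus. Applications include optimal bounds by Fyodorov's isotropic formula, a sharp sufficient condition for trivialization, and lower bounds for elastic manifolds with finitely many components. Versions for non-stationary and non-gradient Gaussian fields are also proved.

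---

The number of minima, saddles and maxima of a random function is the most direct measure of its ruggedness, and its mean is used in subjects from sea waves to glasses [1–3]. We consider the landscape

$$
{\cal H}(x)=\tfrac12\,x^TAx+V(x),\qquad x\in\mathbb R^N, \tag{1}
$$

where $A$ is positive definite and $V$ is a centred stationary Gaussian field with $C^2$ realisations. Let ${\cal N}_k$ be the mean number of stationary points of index $k$, that is, with $k$ negative Hessian eigenvalues, and let ${\cal N}_{tot}=\sum_k{\cal N}_k$. Brackets denote ensemble averages.

For $A=\mu I$ and the isotropic covariance $Nf(|x-y|^2/2N)$, Fyodorov [3] found ${\cal N}_{tot}$ for every $N$ by reduction to the Gaussian Orthogonal Ensemble (GOE). The answer depends on the disorder only through $J^2=f''(0)$, and grows exponentially with $N$ precisely when $\mu<J$. Later work resolved the count by index and energy and treated spheres [4–7]. For $N>2$, the exact formulas known to us rest on isotropy, possibly after a change of coordinates [6]. Ben Arous, Bourgade and McKenna [8] went beyond invariance at the level of exponential rates. They treated anisotropic wells and, confirming [9], elastic manifolds with a diverging number of components.

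A feature of Fyodorov's formula is that its parameter $J$ can be measured by counting stationary points on a single line. For a general field put

$$
H=\nabla^2V(0),\qquad T(v)=\langle (v^THv)^2\rangle .
$$

In the isotropic case $T(v)=3J^2|v|^4/N$. By Eq. (3) below, the restriction of ${\cal H}$ to a line with unit direction $v$ has on average

$$
{\cal N}_{line}(v)=\Big\langle\Big|1+\frac{\sqrt{T(v)}}{v^TAv}\,g\Big|\Big\rangle \tag{2}
$$

stationary points, where $g$ is standard normal. This is strictly increasing in $T(v)$. We ask whether these one-dimensional counts control the $N$-dimensional ones: must a landscape that is more rugged along every line have more minima, and more saddles of every index? The answer is yes.

**(A)** *Let $V,\tilde V$ be two fields as in Eq. (1). The following are equivalent:*

1. *For some well $A$, ${\cal N}_{line}(v)\le\tilde{\cal N}_{line}(v)$ for all $v$; that is, $T\le\tilde T$.*
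2. *For every well, ${\cal N}_{tot}\le\tilde{\cal N}_{tot}$.*
3. *For every well and every $k$, ${\cal N}_k\le\tilde{\cal N}_k$.*
4. *For every well and every $k$, the Morse sum ${\cal N}_k-{\cal N}_{k-1}+\dots\pm{\cal N}_0$ is no larger for $V$ than for $\tilde V$.*

*If these hold, $T\ne\tilde T$, and one of the two Hessians has a density, then all inequalities in 2 and 3 are strict.*

The closest earlier fact known to us concerns the case where $\tilde V$ is $V$ plus an independent field. Item 3 is then a form of Jensen's inequality, because the functions $D_k$ defined below are Šverák's quasiconvex functions [10]. That case requires $\tilde T-T$ to be a sum of fourth powers of linear forms, whereas (A) allows any nonnegative quartic. For example, $\tilde T-T=(v_1^2-v_2^2)^2$ is allowed although it *lowers* the variance of $H_{12}$. Our applications need quartics of this kind.

Statement (A) fails for non-Gaussian fields whenever $N\ge2$. Take $A=\mu I$, $V=\sum_j\cos(x_j+\phi_j)$ and $\tilde V=a\cos(u\cdot x+\phi)$, with independent uniform phases, a uniform unit vector $u$, and $a=\pi N/2$. By Eq. (3) and symmetry, the line count is $\langle\max(1,|v^THv|/\mu)\rangle$. Since $|v^THv|\le1=\langle|v^T\tilde Hv|\rangle$, the second field dominates on every line. Yet ${\cal N}_{tot}\ge(2/\pi\mu)^N$ and $\tilde{\cal N}_{tot}\le1+a/\mu$, so the order is reversed for small $\mu$.

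We first reduce (A) to a problem on matrices. For real symmetric $X$ define

$$
D_k(X)=|\det X|\,{\bf 1}\{{\rm ind}\,X=k\},\qquad S_k=D_k-D_{k-1}+\dots\pm D_0 .
$$

These functions are continuous, and $D_k=S_k+S_{k-1}$ with $S_{-1}=0$. The basic relation of [3] takes the form

$$
{\cal N}_k=\frac{\langle D_k(A+H)\rangle}{\det A}. \tag{3}
$$

It needs only stationarity. Let $n_k(y)$ count the nondegenerate solutions of $\nabla{\cal H}(x)=y$ of index $k$. Translating $x$ by $A^{-1}y$ shows that its law does not depend on $y$. For a unit cube $Q$ the area formula gives

$$
\int_Q n_k(y)\,dy=\int{\bf 1}_Q\big(Ax+\nabla V(x)\big)\,D_k\big(A+\nabla^2V(x)\big)\,dx .
$$

Average, replace the derivatives of $V$ at $x$ by those at $0$, and integrate over $x$. This yields Eq. (3). The values $y$ that admit a degenerate solution form a null set, so by the same translation there are almost surely no degenerate stationary points.

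Now let $H$ be *any* centred Gaussian real symmetric matrix, possibly degenerate. Define $T$ as before, and for orthonormal $u,v$ put

$$
K(u,v)=\big\langle (u^THu)(v^THv)-(u^THv)^2\big\rangle .
$$

Thus $K$ is the mean determinant of a two-dimensional section of $H$. For the Hessian of a stationary field, $\langle H_{ab}H_{cd}\rangle$ is a fourth derivative of the covariance function. It is symmetric in all four indices, so $K=0$. The order defined by the mean modulus of the determinant has a complete description in these terms.

**(B)** *Let $H,\tilde H$ be centred Gaussian real symmetric $N\times N$ matrices.*

*(i) One has $\langle|\det(A+H)|\rangle\le\langle|\det(A+\tilde H)|\rangle$ for all symmetric $A$ if and only if $T\le\tilde T$ and $K=\tilde K$. In that case $\langle S_k(A+H)\rangle\le\langle S_k(A+\tilde H)\rangle$ for all $A$ and $k$, and hence the same holds for each $D_k$.*

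*(ii) One has $\langle D_0(A+H)\rangle\le\langle D_0(A+\tilde H)\rangle$ for all symmetric $A$ if and only if $T\le\tilde T$ and $K\le\tilde K$.*

To prove sufficiency we use the interpolation of Slepian and Kahane [11]. Take $H,\tilde H$ independent and set

$$
X_t=A+\sqrt{1-t}\,H+\sqrt t\,\tilde H,\qquad \delta T=\tilde T-T,\qquad \delta K=\tilde K-K .
$$

If $\Psi$ is smooth and grows at most polynomially together with its first two derivatives, Gaussian integration by parts gives

$$
\frac{d}{dt}\langle\Psi(X_t)\rangle=\tfrac12\langle{\cal L}\Psi(X_t)\rangle,\qquad
{\cal L}\Psi(X)=\langle\partial_{\tilde H}^2\Psi(X)\rangle-\langle\partial_H^2\Psi(X)\rangle . \tag{4}
$$

Here $\partial_Y$ is the derivative in the direction $Y$, and $X$ is held fixed in the last two averages.

We need a smooth version of $S_k$ for which ${\cal L}\Psi$ has a sign. As proposed at the end of [3], we move the spectral parameter off the real axis, but we retain the phase of the determinant as well as its modulus. If $X$ has eigenvalues $\lambda_j$ and $\epsilon>0$, write

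$$
\lambda_j+i\epsilon=\rho_je^{i\theta_j},\quad 0<\theta_j<\pi,\qquad r=\prod_j\rho_j,\qquad\theta=\sum_j\theta_j .
$$

Then $\ln r+i\theta$ is a continuous logarithm of the nonvanishing polynomial $z=\det(X+i\epsilon)$. It is therefore smooth in $X$, and its derivatives are bounded because $\|(X+i\epsilon)^{-1}\|\le1/\epsilon$. Up to normalisation, $r$ and $\theta$ are the volume element and the angle of a Lagrangian plane [12].

Fix a smooth $\chi\ge0$ supported in $(0,\pi)$ with $\int\chi(s)\sin s\,ds=1$, and define

$$
h(\vartheta)=\int_\vartheta^\infty\sin(s-\vartheta)\,\chi(s)\,ds,\qquad \Psi=r\,h(\vartheta),\qquad\vartheta=\theta-k\pi . \tag{5}
$$

The function $h$ is bounded with its derivatives and satisfies $h+h''=\chi$. Moreover, $h(j\pi)$ equals $0$ for integers $j\ge1$ and $(-1)^j$ for $j\le0$. As $\epsilon\to0$ we have $r\to|\det X|$, and $\theta\to\pi\,{\rm ind}\,X$ if $X$ is invertible. Hence $\Psi\to S_k$ at every $X$, with a polynomial bound uniform in $\epsilon\le1$. It suffices to show ${\cal L}\Psi\ge0$.

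Let a dot stand for $\partial_Y$. Since $\ddot z/z=\ddot r/r-\dot\theta^2+i(\ddot\theta+2\dot\theta\,\dot r/r)$, we have

$$
\ddot\Psi=r\,\chi(\vartheta)\,\dot\theta^2+r\Big[h(\vartheta)\,{\rm Re}\frac{\ddot z}{z}+h'(\vartheta)\,{\rm Im}\frac{\ddot z}{z}\Big]. \tag{6}
$$

Work in an orthonormal eigenbasis $e_1,\dots,e_N$ of $X$. With $b_j=\epsilon/\rho_j^2>0$ and $m_{jl}=Y_{jj}Y_{ll}-Y_{jl}^2$,

$$
\dot\theta=-\sum_jb_jY_{jj},\qquad \frac{\ddot z}{z}=\sum_{j\ne l}\frac{e^{-i(\theta_j+\theta_l)}}{\rho_j\rho_l}\,m_{jl}. \tag{7}
$$

Because all $b_j$ are positive, there is a centred Gaussian vector $\xi$ with independent components of variances $b_j$. Wick's rule gives

$$
\mathbb E_\xi(\xi^TY\xi)^2=\dot\theta^2+2\sum_{j,l}b_jb_lY_{jl}^2 ,
$$

which rearranges to

$$
\dot\theta^2=\tfrac13\,\mathbb E_\xi(\xi^TY\xi)^2+\tfrac23\sum_{j\ne l}b_jb_l\,m_{jl}. \tag{8}
$$

Insert Eqs. (7) and (8) into Eq. (6), average over $Y=\tilde H$ and over $Y=H$, and subtract. Writing $\delta K_{jl}=\delta K(e_j,e_l)$, we obtain

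$$
\begin{aligned}
{\cal L}\Psi={}&r\,\chi(\vartheta)\Big[\tfrac13\,\mathbb E_\xi\,\delta T(\xi)+\tfrac23\sum_{j\ne l}b_jb_l\,\delta K_{jl}\Big]\\
&+r\sum_{j\ne l}\frac{\delta K_{jl}}{\rho_j\rho_l}\int_\vartheta^\infty\sin(s-\vartheta+\theta_j+\theta_l)\,\chi(s)\,ds .
\end{aligned}\tag{9}
$$

If $\delta T\ge0$ and $\delta K=0$, this is nonnegative for every $k$, which proves sufficiency in (i).

For $k=0$ we have $\vartheta=\theta\ge\theta_j+\theta_l$, and only $\theta<s<\pi$ contributes to the integral. The argument of the sine then lies in $(0,\pi)$. So Eq. (9) is nonnegative as soon as $\delta T\ge0$ and $\delta K\ge0$. Since $S_0=D_0$, this proves sufficiency in (ii).

For necessity, take a subspace $E$ of dimension $d$ and $A=A_E\oplus R\,I_{E^\perp}$. Let $H_E$ be the compression of $H$ to $E$. As $R\to\infty$, the Schur complement formula gives

$$
R^{d-N}D_k(A+H)\to D_k(A_E+H_E),
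$$

with a polynomial bound in $H$. The assumed inequalities therefore pass to every section.

For a line with $A_E=1$, they compare $\langle|1+\sqrt T g|\rangle$ in case (i) and $\langle(1+\sqrt Tg)_+\rangle$ in case (ii). Both increase strictly with $T$, so $T\le\tilde T$.

For a plane take $A_E={\rm diag}(a,\pm a)$ with $a\to\infty$. Outside an event of probability $O(e^{-ca^2})$, the matrix $A_E+H_E$ has the signature of $A_E$. Consequently

$$
\langle|\det(A_E+H_E)|\rangle=a^2\pm K+o(1),
$$

and for the upper sign the same expansion holds for $\langle D_0\rangle$. This gives $K=\tilde K$ in (i) and $K\le\tilde K$ in (ii), completing the proof of (B).

Eq. (3) and $K=\tilde K=0$ now give the implications $1\Rightarrow4\Rightarrow3\Rightarrow2$ in (A). The argument for lines used only positive definite $A$, so it gives $2\Rightarrow1$. Strictness follows from an exact expression for the difference.

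**(C)** *Suppose $T\le\tilde T$, $K=\tilde K$, and one of $H,\tilde H$ has a density. Let $q_t(v)$ be the density of the Gaussian vector $X_tv$ at zero, and let $X_t^\perp$ be the compression of $X_t$ to $v^\perp$. Then for $0\le k<N$*

$$
\begin{aligned}
&\langle S_k(A+\tilde H)\rangle-\langle S_k(A+H)\rangle\\
&\quad=\frac14\int_0^1\!dt\int_{|v|=1}\!dv\;\delta T(v)\,q_t(v)\,\big\langle(\det X_t^\perp)^2\,{\bf 1}\{{\rm ind}\,X_t^\perp=k\}\,\big|\,X_tv=0\big\rangle ,
\end{aligned}\tag{10}
$$

*where $dv$ is surface measure.*

Indeed, for $0<t<1$ the matrix $X_t$ has a Gaussian density $p_t$ with respect to $\prod_{j\le l}dX_{jl}$. By Eqs. (6) and (7),

$$
{\cal L}\Psi=r\,\chi(\vartheta)\sum_{j,l}b_jb_l\big(\langle\tilde H_{jj}\tilde H_{ll}\rangle-\langle H_{jj}H_{ll}\rangle\big).
$$

For $j\ne l$ the factor $rb_jb_l=\epsilon^2(\rho_j\rho_l)^{-1}\prod_{n\ne j,l}\rho_n$ is polynomially bounded and tends to zero at invertible $X$. These terms disappear as $\epsilon\to0$.

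In the diagonal terms write $X=\lambda vv^T+Y$, with $Y$ acting on $v^\perp$. The Jacobian is $|\det(Y-\lambda)|$, and each eigenvector is counted twice. The substitution $\lambda=\epsilon\cot s$ turns $\epsilon^2(\lambda^2+\epsilon^2)^{-3/2}|d\lambda|$ into $\sin s\,ds$. The mean of the diagonal terms is therefore

$$
\frac12\int dv\,\delta T(v)\int dY\int_0^\pi ds\,\sin s\;\chi\big(s+\theta(Y)-k\pi\big)\,\big|\det(Y+i\epsilon)\det(Y-\lambda)\big|\;p_t(\lambda vv^T+Y).
$$

The integrand is at most $Ce^{-c\|Y\|^2}$, uniformly in $\epsilon\le1$ and locally uniformly in $t\in(0,1)$. As $\epsilon\to0$, the $s$-integral tends to $(\det Y)^2\,{\bf 1}\{{\rm ind}\,Y=k\}\,p_t(Y)$. Integrate Eq. (4) over a compact subinterval of $(0,1)$, let $\epsilon\to0$, and enlarge the interval by monotone convergence. This proves Eq. (10). Its right side is positive unless $\delta T\equiv0$, which finishes the proof of (A).

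Summing over $k$ removes the indicator. We have $|\det|=2\sum_{k<N}S_k+(-1)^N\det$, and ${\cal L}\det=0$ when $\delta K=0$. Compare a stationary field whose Hessian has a density with the zero field. With $X_t=A+\sqrt t\,H$, the result is

$$
{\cal N}_{tot}=1+\frac1{2\det A}\int_0^1dt\int_{|v|=1}dv\;T(v)\,q_t(v)\,\big\langle(\det X_t^\perp)^2\,\big|\,X_tv=0\big\rangle . \tag{11}
$$

The modulus has gone, and the remaining average is a polynomial Gaussian moment, computable by Wick's rule. One can read the integrand as the net rate at which pairs of stationary points are created with soft direction $v$. Rates of this kind have been studied for isotropic fields in cosmology [13].

At $A=0$ the same computation and scaling in $t$ give

$$
\langle|\det H|\rangle=\frac1N\int_{|v|=1} T(v)\,q_1(v)\,\big\langle(\det H^\perp)^2\,\big|\,Hv=0\big\rangle\,dv .
$$

As a check, take $N=2$ and $T=3|v|^4$. Then $q_1=1/(2\pi\sqrt3)$ and the conditional moment is $8/3$, which gives the classical value $4/\sqrt3$.

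We turn to three consequences of (A). The first is that the isotropic formulas bound the counts of every stationary Gaussian landscape. Let $3J_-^2/N$ and $3J_+^2/N$ be the minimum and maximum of $T$ on the unit sphere. Then, in the same well and for all $N$ and $k$,

$$
{\cal N}_k^{iso}(J_-)\le{\cal N}_k\le{\cal N}_k^{iso}(J_+). \tag{12}
$$

If $J_->0$, equality on either side forces the Hessian to have the isotropic law. In particular, Fyodorov's finite-$N$ expression is the exact maximum of ${\cal N}_{tot}$ under an upper bound on the line counts, and the exact minimum under a lower bound.

The second consequence concerns individual samples.

**(D)** *Consider a sequence of landscapes (1) with $N\to\infty$. Suppose that, for fixed $J,c>0$,*

$$
T(v)\le\frac{3J^2|v|^4}{N},\qquad A\ge cI,\qquad\limsup_{N\to\infty}\frac{J^2}{N}\,{\rm Tr}\,A^{-2}<1 .
$$

*Then ${\cal N}_{tot}\to1$, and the stationary point is unique with probability tending to one.*

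The constant $1$ cannot be raised, by [3]. For isotropic $V$ this threshold was found in [8], where the conclusion is ${\cal N}_{tot}=e^{o(N)}$. Our proof uses the known fact that ${\cal N}_{tot}\to1$ for the isotropic model with $A=\mu I$ and fixed $\mu>J$ [14].

Let $\mu_1\le\dots\le\mu_N$ be the eigenvalues of $A$. Split the indices into $p$ consecutive blocks of sizes $n_1\ge\dots\ge n_p$, differing by at most one. Let $c_s$ be the largest $1/\mu_j$ in block $s$. Comparing each block with the preceding one gives

$$
\sum_sn_sc_s^2\le{\rm Tr}\,A^{-2}+n_1/c^2 .
$$

We can thus fix $p$ and $\kappa<1$ so that $J^2N^{-1}\sum_sn_sc_s^2\le\kappa$ for all large $N$. Change coordinates so that the well becomes $I$, and let $v_{(s)}$ be the part of $v$ in block $s$. By the Cauchy–Schwarz inequality, the new quartic satisfies

$$
T(A^{-1/2}v)\le\frac{3J^2}N\Big(\sum_sc_s|v_{(s)}|^2\Big)^2\le\sum_s\frac{3\kappa\,|v_{(s)}|^4}{n_s}.
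$$

The right side is the quartic of a sum of $p$ independent isotropic landscapes, one in each block, with $\mu=1$ and $J^2=\kappa$. By (A), ${\cal N}_{tot}$ is at most a product of $p$ factors that each tend to $1$. There is always at least one stationary point, because $V(x)=o(|x|^2)$ almost surely and so ${\cal H}$ attains its minimum. Markov's inequality completes the proof of (D).

The third consequence carries results for infinitely many components back to finitely many. Consider the elastic manifold

$$
{\cal H}=\tfrac12\sum_{a,b=1}^{\ell}M_{ab}\,u_a\cdot u_b+\sum_{a=1}^\ell V_a(u_a),\qquad u_a\in\mathbb R^n .
$$

Here $M$ is a fixed positive definite matrix, and the $V_a$ are independent with covariance $nf(|u-u'|^2/2n)$. Its quartic is $3J^2n^{-1}\sum_a|v_a|^4$. Split the components into two groups of sizes $n'$ and $n''$, in the manner of Guerra and Toninelli [15]. Since

$$
\frac{|v_a|^4}{n'+n''}\le\frac{|v_a'|^4}{n'}+\frac{|v_a''|^4}{n''},
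$$

statement (A) gives

$$
{\cal N}^{(n'+n'')}\le{\cal N}^{(n')}\,{\cal N}^{(n'')},
$$

both for all stationary points and for minima. By Fekete's lemma the corresponding complexity $\Sigma=\lim_{n\to\infty}(n\ell)^{-1}\ln{\cal N}^{(n)}$ exists, and

$$
{\cal N}^{(n)}\ge e^{\,n\ell\,\Sigma}\qquad\text{for every }n\ge1. \tag{13}
$$

For the massive Laplacian on a periodic lattice, both limits are computed in [8, Theorems 2.2 and 2.4], and both are positive below the Larkin mass. Eq. (13) shows that they are rigorous lower bounds, with no prefactor, even for an interface with $n=1$.

Statement (B) also applies without stationarity. In that setting we can prescribe the position and energy of the points counted.

**(E)** *Let $F,\tilde F$ be Gaussian fields with $C^3$ realisations on an open set $\Omega\subset\mathbb R^N$. Suppose that at each point the pairs $(F,\nabla F)$ and $(\tilde F,\nabla\tilde F)$ have the same law, $\nabla F$ is nondegenerate, and ${\rm Var}\,\partial_v^2F\le{\rm Var}\,\partial_v^2\tilde F$ for all $v$. Then for every $k$ and every Borel set $U\subset\Omega\times\mathbb R$, the mean number of stationary points of index $k$ with (position, value) in $U$ is no larger for $F$ than for $\tilde F$.*

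By the Kac–Rice formula [16, Ch. 6], this mean equals

$$
\int_\Omega p_{\nabla F(x)}(0)\,\big\langle{\bf 1}_U(x,F(x))\,D_k(\nabla^2F(x))\,\big|\,\nabla F(x)=0\big\rangle\,dx .
$$

The two mean functions coincide. For the centred parts, denote derivatives by subscripts and put $g_{ab}=\langle F_aF_b\rangle$. In any Cartesian frame,

$$
\begin{aligned}
\langle F_{ab}F\rangle&=\partial_b\langle F_aF\rangle-g_{ab},\\
\langle F_{ab}F_c\rangle&=\tfrac12(\partial_ag_{bc}+\partial_bg_{ac}-\partial_cg_{ab}),\\
\langle F_{aa}F_{bb}-F_{ab}^2\rangle&=\partial_b\langle F_{aa}F_b\rangle-\partial_a\langle F_{ab}F_b\rangle .
\end{aligned}\tag{14}
$$

All three quantities are therefore the same for the two fields. By the first two, the Hessians conditioned on the value and the gradient have the same mean, and conditioning subtracts the same tensor from their covariances. By the third, $\delta K=0$. Since $\delta T\ge0$ by assumption, (B)(i) compares the integrands and proves (E).

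For minima, (B)(ii) allows us to compare fields on different spaces. Let $F$ be a centred $C^3$ Gaussian field with nondegenerate gradient on a closed $N$-manifold ${\cal M}$, and give ${\cal M}$ the metric $g_{ab}$. Choose coordinates in which $g=I$ and $\partial g=0$ at a given point. Eq. (14) then expresses the standard facts [2] that the covariant Hessian is independent of the gradient and that $K$ is the sectional curvature. Hence

$$
{\cal N}_k=(2\pi)^{-N/2}\int_{\cal M}\langle D_k(\nabla^2F)\rangle\,d{\rm vol}. \tag{15}
$$

Let $W$ be a GOE matrix with unit off-diagonal variance and $\tau$ an independent standard normal variable. The matrix $\alpha W+\beta\tau I$ has $T=2\alpha^2+\beta^2$ on unit vectors and $K=\beta^2-\alpha^2$. So if $F$ satisfies $T\le2\alpha^2+\beta^2$ and $K\le\beta^2-\alpha^2$ everywhere, then

$$
{\cal N}_0\le(2\pi)^{-N/2}\,{\rm vol}({\cal M})\,\langle D_0(\alpha W+\beta\tau I)\rangle . \tag{16}
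$$

Reversing both hypotheses reverses the conclusion. The mixed spherical spin glasses of [5] have Hessians of exactly this form, so they attain equality.

Eq. (15) also has a deterministic consequence. For a smooth isometric immersion of ${\cal M}$ into a Euclidean space, let $F$ be the scalar product of the position with a standard Gaussian vector. Then ${\cal N}_{tot}$ is the normalised total absolute curvature of Chern and Lashof [17], and $\sqrt{T(v)}$ is the length of the normal curvature vector in the unit direction $v$. Consider two such immersions of the same Riemannian manifold, in any codimensions. By (B)(i), if the normal curvature of the second is at least that of the first at every point and in every direction, then its total absolute curvature is at least as large.

Finally, the criterion for the modulus extends to matrices that are not symmetric.

**(F)** *Let $Z,\tilde Z$ be centred real Gaussian $N\times N$ matrices. Then $\langle|\det(A+Z)|\rangle\le\langle|\det(A+\tilde Z)|\rangle$ for all real $A$ if and only if $\langle(u^TZv)^2\rangle\le\langle(u^T\tilde Zv)^2\rangle$ for all $u,v$, and corresponding $2\times2$ minors of $Z$ and $\tilde Z$ have equal means.*

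For sufficiency, use Eq. (4) with $\Psi=\det(\epsilon^2+X^TX)^{1/2}$. Let $s_j$ be the singular values of $X$. In its singular bases, direct differentiation gives

$$
\partial_Y^2\Psi=\Psi\sum_{j,l}\frac{\epsilon^2Y_{jl}^2+s_js_l\,(Y_{jj}Y_{ll}-Y_{jl}Y_{lj})}{(\epsilon^2+s_j^2)(\epsilon^2+s_l^2)} .
$$

Minors transform linearly under changes of bases, so they cancel in ${\cal L}\Psi$. What remains is nonnegative, and we let $\epsilon\to0$. Necessity follows from one- and two-dimensional sections as in (B), with separate orthonormal bases for rows and columns. For independent rows and $A=0$, the inequality reduces to the monotonicity of mixed volumes of ellipsoids through the formula of [18].

For a centred stationary Gaussian $C^1$ vector field $w$, the covariance $\langle\partial_aw_j\,\partial_bw_l\rangle$ is symmetric in $a,b$. The $2\times2$ minors of $\nabla w$ therefore have mean zero. The proof of Eq. (3) shows that $\dot x=-Ax-w(x)$, with $A$ invertible, has on average $\langle|\det(A+\nabla w)|\rangle/|\det A|$ equilibria. For these non-gradient systems, whose isotropic case was solved in [19], the mean number of equilibria is thus monotone in the variances of $u\cdot\partial_vw$.

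In summary, for stationary Gaussian landscapes in a parabolic well, domination of the mean counts on all lines implies domination of the mean counts of every index, in every dimension. For general Gaussian matrices the corresponding order is decided by sections of dimension one and two. This turns the solvable isotropic ensembles into optimal bounds for models without symmetry. Apart from the uniqueness in (D), our results on landscapes concern mean values, and we make no claim that typical counts are ordered in the same way.

---

[1] M. S. Longuet-Higgins, Phil. Trans. R. Soc. A **249**, 321 (1957).

[2] R. J. Adler and J. E. Taylor, *Random Fields and Geometry* (Springer, 2007), Ch. 12.

[3] Y. V. Fyodorov, Phys. Rev. Lett. **92**, 240601 (2004); cond-mat/0401287.

[4] A. J. Bray and D. S. Dean, Phys. Rev. Lett. **98**, 150201 (2007); Y. V. Fyodorov and I. Williams, J. Stat. Phys. **129**, 1081 (2007).

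[5] A. Auffinger and G. Ben Arous, Ann. Probab. **41**, 4214 (2013).

[6] D. Cheng and A. Schwartzman, arXiv:1511.06835 and arXiv:1911.08100.

[7] S. Kuriki, T. Matsubara and S. Iso, arXiv:2607.23903.

[8] G. Ben Arous, P. Bourgade and B. McKenna, arXiv:2105.05051.

[9] Y. V. Fyodorov and P. Le Doussal, arXiv:1908.09217.

[10] V. Šverák, Arch. Rational Mech. Anal. **119**, 293 (1992).

[11] D. Slepian, Bell Syst. Tech. J. **41**, 463 (1962); J.-P. Kahane, Israel J. Math. **55**, 109 (1986).

[12] R. Harvey and H. B. Lawson, Acta Math. **148**, 47 (1982).

[13] C. Cadiou *et al.*, Mon. Not. R. Astron. Soc. **496**, 4787 (2020).

[14] H. Xu and Q. Zeng, arXiv:2210.15254; see also Y. V. Fyodorov, arXiv:1307.2379.

[15] F. Guerra and F. L. Toninelli, Commun. Math. Phys. **230**, 71 (2002).

[16] J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields* (Wiley, 2009).

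[17] S.-S. Chern and R. K. Lashof, Amer. J. Math. **79**, 306 (1957).

[18] D. Zaporozhets and Z. Kabluchko, J. Math. Sci. **199**, 168 (2014).

[19] Y. V. Fyodorov and B. A. Khoruzhenko, Proc. Natl. Acad. Sci. USA **113**, 6827 (2016).
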